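\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\indeg}{in}
\DeclareMathOperator{\outdeg}{out}
\newcommand{\les}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{On the Approximation Threshold of\\ Optimal LZ78 and LZW Parsing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the LZ78 and LZW compression schemes the dictionary is built from the phrases of the parsing, so that every choice of the encoder changes the choices available later. The decoders accept non-greedy parsings, and on a text of length $n$ the greedy parsing can have $\Theta(n^{1/4})$ times more phrases than the best one. Finding the best one has been known to be NP-hard since 1996.

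We determine, up to a constant factor, how well it can be approximated when the dictionary is unbounded and $\mathrm{P}\neq\mathrm{NP}$. For some constant $c>0$, the minimum number of phrases is NP-hard to approximate within $c\log^2 n$, for both schemes and already on binary texts. A deterministic polynomial-time algorithm achieves ratio $O(\log^2 n)$. Moreover, the greedy parsing for an explicit suffix-closed dynamic dictionary estimates the optimum within this ratio.
\end{abstract}

\section*{Introduction}

The LZ78 algorithm of Ziv and Lempel \cite{lz78} and its variant LZW \cite{lzw} underlie the Unix \emph{compress} program and the GIF format. They cut the text into phrases, each of which is a single letter or an earlier phrase followed by a letter. The usual encoder is greedy, that is, it always takes the longest phrase available. The decoder does not depend on this rule, and an encoder is free to look for a parsing with fewer phrases. The difficulty is that the dictionary changes with the parsing. In LZ77 \cite{lz77}, by contrast, it depends only on the text.

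We review the results closest to this problem in chronological order.

In '74, Schuegraf and Heaps (see \cite{sh}) modelled optimal parsing for a static dictionary as a shortest path problem. In '85, Hartman and Rodeh (see \cite{hr}) showed that one phrase of lookahead is enough when a static dictionary is prefix-closed and all phrases have the same cost.

In '95, Horspool (see \cite{horspool}) found experimentally that non-greedy choices improve the compression of LZW.

In '96, Cohn and Khazan (see \cite{ck}) established that greedy choices minimize the number of phrases for static suffix-closed dictionaries. In the same year, De Agostino and Storer (see \cite{ds96}) considered dictionaries of the LZ78 type that depend on the parsing. They proved that optimal parsing is then NP-complete, and that on-line algorithms cannot have a sublogarithmic approximation ratio.

In '97, De Agostino and Silvestri (see \cite{ds97}) proved that the greedy parsing is an $O(n^{1/4})$-approximation, where $n$ is the length of the text, and that this bound is attained on binary texts.

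In '99, Matias and Sahinalp (see \cite{ms}) proved the optimality of \emph{flexible parsing} for prefix-closed dynamic dictionaries. There the dictionary is built by a fixed rule, whichever phrases are output, so this is a different problem. K\"oppl \cite{koppl} gives recent algorithms for such variants.

In '12, Crochemore, Langiu and Mignosi (see \cite{clm}) defined suffix-closed dynamic dictionaries and extended the theorem of Cohn and Khazan to them. This covers LZ77 with a sliding window. It does not cover LZ78, the other dynamic scheme discussed in their note, which is our starting point.

In '18, Lagarde and Perifel (see \cite{lp}) showed that one bit added in front of a text can enlarge its greedy LZ78 parsing by a polynomial factor. Since then, hardness has been proved for several other parsing problems, including LZ-End \cite{lzend}, LZ77 with bounded access time \cite{cu}, and the choice of a static vocabulary of given size \cite{token}.

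\medskip

Our goal is to find the best ratio achievable in polynomial time. Let $z_{78}(T)$ and $z_W(T)$ be the least numbers of phrases in an LZ78 parsing and in an LZW parsing of $T$, with unbounded dictionary. The main result is that, for a binary text $T$ and an integer $m$, it is NP-hard to distinguish
\[
z_W(T)\le m \qquad\text{from}\qquad z_{78}(T)\ge c\,m\log^2 n .
\]
This is tight, because
\[
\varphi(T)\le z_{78}(T)\le z_W(T)=O(\varphi(T)\log^2 n),
\]
where $\varphi(T)$ counts the greedy phrases for a certain suffix-closed dynamic dictionary, and a parsing meeting the upper bound can be found in polynomial time.

Section~\ref{sec:dict} introduces this dictionary and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:graphs} shows that, in suitable texts, building a long phrase at the wrong places costs $\Omega(\log^2 n)$ phrases per letter. Section~\ref{sec:hard} turns the competition for the right places into a reduction from satisfiability.

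\section{LZ78 Parsings and Suffix-Closed Dictionaries}\label{sec:dict}

Positions start from $0$, and $T[i..j)$ is the factor of $T$ at positions $i,\dots,j-1$. The text has length $n\ge2$, and logarithms are in base two. A \emph{parsing} is a factorization $T=f_1\cdots f_z$ into nonempty phrases.

\begin{definition}
A parsing is an \emph{LZ78 parsing} if every phrase $f_j$ of length at least two consists of a phrase $f_h$, $h<j$, followed by one letter. It is an \emph{LZW parsing} if $h$ can always be chosen so that this letter is the first letter of $f_{h+1}$.
\end{definition}

Phrases may repeat. These are the parsings that the two decoders accept when dictionary entries are never deleted. Every LZW parsing is an LZ78 parsing, so $z_{78}(T)\le z_W(T)$. We therefore prove lower bounds for LZ78 and upper bounds for LZW.

After some phrases of an LZW parsing have been output, the \emph{LZW dictionary} consists of all letters and of these phrases, each extended by the letter that follows it in $T$. The next phrase can be any entry that matches the text. By induction, this dictionary is prefix-closed. For LZ78 we use the following immediate consequence of the definition.

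\begin{itemize}
\item[(C)] Every nonempty prefix of a phrase is a phrase. The first appearances of these prefixes as phrases come in order of increasing length.
\end{itemize}

A \emph{dynamic dictionary} for $T$ is a sequence $(D_i)$ of sets of words that does not depend on the parsing. In a parsing for $(D_i)$, a phrase starting at position $i$ must belong to $D_i$. Following \cite{clm}, the dictionary is \emph{suffix-closed} if $w\in D_i$ and $0\le k<|w|$ imply $w[k..|w|)\in D_i\cap D_{i+k}$. Theorem~2.1 of \cite{clm} states that the greedy parsing then has the minimum number of phrases.

\begin{definition}\label{def:D}
Let $D_i$ be the set of nonempty words $w$ such that, for every $1\le j<|w|$, the word $w[0..|w|-j)$ has $j$ pairwise disjoint occurrences in $T[0..i)$. The phrases of the greedy parsing of $T$ for $(D_i)$ are called \emph{$D$-phrases}, and $\varphi(T)$ is their number.
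\end{definition}

Every $D_i$ contains all letters. Membership can be tested in polynomial time, since a largest set of disjoint occurrences is obtained by choosing them from left to right.

\begin{proposition}\label{pro:phi}
The dictionary $(D_i)$ is suffix-closed, and $\varphi(T)\le z_{78}(T)$.
\end{proposition}

\begin{proof}
Let $w'$ be a suffix of $w\in D_i$ and let $1\le j<|w'|$. Then $w'[0..|w'|-j)$ is a suffix of $w[0..|w|-j)$, so it has $j$ disjoint occurrences in $T[0..i)$. Hence $w'\in D_i$. Since $D_i\subseteq D_{i+k}$, the dictionary is suffix-closed.

Let $f$ be a phrase of an LZ78 parsing, starting at $i$, and let $1\le j<|f|$. By (C), the prefixes of $f$ of lengths $|f|-j,\dots,|f|-1$ are $j$ different phrases inside $T[0..i)$. Each of them starts with $f[0..|f|-j)$, so $f\in D_i$. Thus every LZ78 parsing is a parsing for $(D_i)$, and the theorem of \cite{clm} applies.
\end{proof}

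Definition~\ref{def:D} with $j=L$ also gives the following property.

\begin{itemize}
\item[(D)] If an occurrence of a word $u$ lies in a $D$-phrase and is followed by at least $L$ letters of that phrase, then $u$ has $L$ disjoint occurrences before the phrase.
\end{itemize}

\section{Near-Optimal LZW Parsing}\label{sec:alg}

The algorithm selects, at each scale, a few words that are worth inserting into the dictionary. This is in the spirit of string synchronizing sets \cite{kk}. The count of windows near phrase boundaries is a standard argument in grammar compression \cite{charikar}.

Let $L$ be a power of two. A word is \emph{$L$-frequent} if it has length $8L$ and has $L$ disjoint occurrences in $T$. We build a set $A_L$ of words of length $6L$, called \emph{anchors}, starting from the empty set. As long as some $L$-frequent word $u$ has no factor in $A_L$, we add $u[L..7L)$ to $A_L$. This takes polynomial time. At the end, every $L$-frequent word contains a word of $A_L$, necessarily at an offset at most $2L$.

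\begin{proposition}\label{pro:anchors}
The total length of the words of $A_L$ is at most $60\,\varphi(T)$.
\end{proposition}

\begin{proof}
Let $u$ be the word from which an anchor was taken. Choose $L$ disjoint occurrences of $u$, each as far to the left as possible. If one of them starts at $p$, then $T[0..p)$ contains fewer than $L$ disjoint occurrences of $u$. By (D), the $D$-phrase $T[i..e)$ containing position $p$ has $p<e<p+9L$. Mark the positions $q\in[p,p+L)$. They satisfy $e-9L<q<e+L$. Hence, over all words of $A_L$, at most $10L\varphi(T)$ positions are marked.

Each anchor marks $L^2$ positions. For each such position $q$, the window $T[q..q+7L)$ contains that anchor. It contains no earlier anchor, because it is a factor of $u$. Different anchors therefore mark different positions, and $|A_L|\le 10\varphi(T)/L$.
\end{proof}

\begin{theorem}\label{the:upper}
An LZW parsing of $T$ with $O(\varphi(T)\log^2 n)$ phrases can be computed in deterministic polynomial time.
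\end{theorem}

\begin{proof}
We parse $T$ by a sequence of \emph{sweeps}. Suppose that a sweep starts at position $i$. For $L=1,2,4,\dots$, let $p_L$ be the first position in $[i+2L,i+4L]$ at which a word $a_L\in A_L$ occurs. Let $H$ be the first value of $L$ for which there is no such position.

If $H=1$, the sweep outputs one letter. Otherwise put $p_H=p_{H/2}+3H$, which is the end of the occurrence of $a_{H/2}$. For $L<H$ we have $p_L\le p_{2L}\le p_L+6L$, so $T[p_L..p_{2L})$ is a prefix of $a_L$. The sweep outputs $T[i..p_1)$ letter by letter, and then treats $L=1,2,4,\dots,H/2$ in turn.
\begin{itemize}
\item If $a_L$ is in the LZW dictionary, it outputs $T[p_L..p_{2L})$, unless this word is empty.
\item Otherwise it outputs the longest prefix of $a_L$ that is in the dictionary, and stops. We call such a sweep \emph{interrupted}.
\end{itemize}
The result is an LZW parsing, and each sweep outputs $O(\log n)$ phrases.

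An interrupted sweep inserts a new prefix of an anchor into the dictionary. By Proposition~\ref{pro:anchors}, there are $O(\varphi(T)\log n)$ interrupted sweeps.

Any other sweep advances by at least $H$ letters. Let $e$ be the end of the $D$-phrase containing position $i$. If $e-i\ge 11H$, then $T[i+2H..i+10H)$ is $H$-frequent by (D). A word of $A_H$ then occurs at a position in $[i+2H,i+4H]$, against the choice of $H$. So the sweep advances by more than $(e-i)/11$. It follows that $O(\log n)$ uninterrupted sweeps start in each $D$-phrase. Altogether there are $O(\varphi(T)\log n)$ sweeps.
\end{proof}

\section{Prefix-Closed Parsing Graphs}\label{sec:graphs}

Building a long phrase requires ending a phrase after each of its letters, and each time the parsing must resume from there. In the algorithm above, resuming costs $O(\log n)$ phrases, and phrases are built at $O(\log n)$ scales. We now prove a lower bound that contains both factors. As in \cite{sh}, positions are vertices and phrases are edges, but here the different occurrences of a word share the same vertices.

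\begin{definition}
Fix an integer $\lambda\ge1$. For integers $k\ge0$ and $w\ge1$, a \emph{$(k,w)$-graph} is a finite multigraph on the vertices $0,\dots,L$, where $L=\lambda2^k$, whose edges $(s,t)$ have $s<t$, and such that:
\begin{itemize}
\item[(P)] if $(s,t)$ is an edge and $s+\lambda\le t'\le t$, then $(s,t')$ is an edge;
\item[(F)] the degrees satisfy $\outdeg(t)\ge\indeg(t)+w$ for every $t<L$.
\end{itemize}
\end{definition}

The \emph{restriction} of a graph to an interval $J$ keeps the edges with tail in $J$, and moves every head beyond $J$ to the vertex $1+\max J$. Restriction preserves (P).

\begin{proposition}\label{pro:graph}
There is a constant $0<\gamma\le1$, independent of $\lambda$, such that every $(k,w)$-graph has at least $\gamma Lk^2$ edges.
\end{proposition}

\begin{proof}
Call an edge \emph{inner} if its head is not $L$, and let $\eta L$ be the number of inner edges. Summing (F) shows that there are at least $(\eta+w)L$ edges. We prove by induction on $k$, for all $w$, that
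\begin{equation}\label{eq:ind}
\eta+\frac w2\ \ge\ \gamma\,\Psi(k,w),\qquad\text{where }\Psi(k,w)=k^2+k^{3/2}w^{1/2}.
\end{equation}
Choose $R\ge4$ such that $\sqrt x\ge512(1+2\log x)$ for all $x\ge R$. Choose $k_0\ge1$ such that $k\ge72\sqrt R\,(1+4\log(Rk))$ for all $k\ge k_0$. Let $\gamma$ be the smaller of $1/(4k_0^2)$ and $1/(32R^{3/2})$.

If $k<k_0$ or $w\ge k^3$, then $\Psi(k,w)\le2k_0^2w$ and \eqref{eq:ind} holds. Otherwise put
\[
x=\begin{cases}k/w&\text{if }w\le k/R,\\ R^2w/k&\text{if }w>k/R.\end{cases}
\]
Then $R\le x\le R^2k^2$. Let $B=2^g$ be the power of two with $x^2\le B<2x^2$. Our choices give
\begin{equation}\label{eq:g}
B\ge16,\qquad 512\,g\le\sqrt x,\qquad 72\sqrt R\,g\le k .
\end{equation}

Split $[0,L)$ into $B$ \emph{blocks} of length $\lambda2^{k-g}\ge\lambda$. An inner edge is \emph{crossing} if its ends lie in different blocks. Let $\chi L$ be the number of crossing edges. For a block $J$, let $y_J$ be the least number of crossing edges entering a vertex of $J$. Writing $\avg$ for the average over all blocks, we have $\avg y_J\le\chi$.

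The restriction to $J$ is a $(k-g,w+y_J)$-graph, and its inner edges are the edges with both ends in $J$. The induction hypothesis gives
\[
\eta+\frac w2\ \ge\ \frac\chi2+\gamma\avg\Psi(k-g,w+y_J).
\]
Put $\Delta=2g(k+\sqrt{kw})$, so that $\Psi(k,w)-\Psi(k-g,w)\le\Delta$. We also have $(k-g)^{3/2}\ge k^{3/2}/3$, and $\sqrt{w+y}-\sqrt w\ge\min(y,w)/(3\sqrt w)$ for $y\ge0$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\frac{\chi}{2\gamma}+\frac{k^{3/2}}{9\sqrt w}\avg\min(y_J,w)\ \ge\ \Delta .
\end{equation}

There is a family of $wL$ edge-disjoint paths ending at $L$, with $w$ of them starting at each vertex $t<L$. To build it, scan the vertices from left to right. At most $\indeg(t)$ paths arrive at $t$ and $w$ new ones start there, so by (F) they can all leave along different edges.

\smallskip
\emph{Case 1: $w\le k/R$.} Here $\Delta\le4gk$. If $\chi\ge wB/64$, the first term of \eqref{eq:goal} is at least $wx^2/128=kx/128\ge4gk$.

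Otherwise, one of the $wL/4$ paths starting in the first quarter of the blocks has fewer than $B/16$ crossing edges. It visits fewer than $1+B/16$ blocks. Hence the last three quarters contain at least $3B/4-2(1+B/16)\ge B/2$ blocks $J$ such that the path visits neither $J$ nor the block before $J$. Some edge of the path jumps over both, and (P) gives $y_J\ge1$. The second term of \eqref{eq:goal} is then at least $k\sqrt x/18\ge4gk$.

\smallskip
\emph{Case 2: $w>k/R$.} Here $\Delta\le4g\sqrt{Rkw}$. If $\chi\ge w/4$, the first term of \eqref{eq:goal} is at least $4R^{3/2}w=4\sqrt x\sqrt{Rkw}\ge\Delta$.

Otherwise, fewer than $wL/4$ paths contain a crossing edge. Each block is the origin of $wL/B$ paths. So all blocks, with at most $B/4-1$ exceptions, are the origin of a path without crossing edges, and thus contain the tail of an edge into $L$. At least $B/4$ of the first $B/2-1$ blocks contain such a tail. By (P), $y_J\ge B/4$ for every block $J$ in the second half. The second term of \eqref{eq:goal} is then at least
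\[
\frac{\sqrt{kw}}{18}\min\Big(\frac{Bk}{4w},\,k\Big)\ \ge\ \frac{\sqrt{kw}}{18}\min\Big(\frac{R^2x}{4},\,k\Big)\ \ge\ 4g\sqrt{Rkw},
\]
by \eqref{eq:g}.
\end{proof}

We now return to texts. Let $Q=2^k$ and $\ell=\lambda Q^{15}$.

\begin{definition}\label{def:loc}
A word $a$ of length $\ell$ is \emph{located} in $T$ if there is a family of pairwise disjoint occurrences of nonempty prefixes of $a$, called \emph{copies}, such that:
\begin{itemize}
\item[(i)] if $t-s\ge\lambda$, every occurrence of $a[s..t)$ in $T$ lies inside a copy and starts at offset $s$ of that copy;
\item[(ii)] for every $t<\ell$, at most $12$ copies have length $t$.
\end{itemize}
\end{definition}

We say that a phrase \emph{ends at offset $t$} of a copy if its last letter is the $t$-th letter of the copy.

\begin{proposition}\label{pro:toll}
Let $a$ be located in $T$, and fix an LZ78 parsing of $T$. Suppose that there are a set $S$ of at least $\ell/10$ offsets and distinct copies $P_t$, $t\in S$, such that a phrase ends at offset $t$ of $P_t$ and $|P_t|\ge t+\ell/Q$. If $k$ exceeds an absolute constant, then at least $\gamma\ell k^2/40$ phrases start inside copies of $a$.
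\end{proposition}

\begin{proof}
Build a multigraph on $0,\dots,\ell$. A phrase starting inside a copy gives the edge $(s,t)$, where $[s,t)$ is the set of offsets of that copy that it covers.

If $(s,t)$ is an edge and $s+\lambda\le t'\le t$, then $a[s..t')$ is a phrase by (C), and it gives the edge $(s,t')$ by (i). So (P) holds. A copy gives at most one edge into $t$. If it gives one and is longer than $t$, it also gives an edge out of $t$. By (ii),
\begin{equation}\label{eq:sink}
\outdeg(t)\ge\indeg(t)-12\qquad\text{for all }t<\ell .
\end{equation}

We may assume that there are at most $\ell k^2$ edges. Let $S'$ be the set of those $t\in S$ for which $P_t$ gives at most $20k^2$ edges. Since the copies are distinct, $|S'|\ge\ell/20$.

Put $L_i=\lambda Q^i$, and split $[0,\ell)$ into \emph{$i$-windows} of length $L_i$. For $2\le i\le14$, consider an $i$-window that meets $S'$, and let $t_0$ be its least element in $S'$. The edges given by $P_{t_0}$ contain a path with at most $21k^2$ vertices, going from $t_0$ to a vertex beyond the window. Discard the elements of the window that are at distance less than $2L_{i-1}$ from a vertex of this path. Doing so for all these windows, always with respect to the original set $S'$, discards at most $13\cdot84\,k^2\ell/Q$ elements. For large $k$, at least $\ell/40$ elements of $S'$ survive.

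Let $t$ be a survivor. For each $i=2,\dots,14$, the path chosen in the $i$-window of $t$ has an edge $(s_i,e_i)$ with
\[
t-L_i<s_i\le t-2L_{i-1}\qquad\text{and}\qquad e_i\ge t+2L_{i-1}.
\]
The thirteen tails $s_i$ are distinct. If $J$ is the $1$-window of $t$, then $s_i+\lambda\le\min J$ and $e_i>\max J$. By (P), every vertex of $J$ receives at least $13$ edges from the left of $J$. By \eqref{eq:sink}, the restriction to $J$ is a $(k,1)$-graph, and it has at least $\gamma|J|k^2$ edges by Proposition~\ref{pro:graph}. The $1$-windows that contain a survivor have total length at least $\ell/40$, which gives the claim.
\end{proof}

\section{Optimal Parsing Inapproximability}\label{sec:hard}

In a \emph{3CNF-5 formula}, every clause has three literals on distinct variables and every variable occurs in exactly five clauses. Feige \cite{feige} proved that, for some constant $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

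Fix such a formula, with variables $1,\dots,N$ and $M=5N/3$ clauses. We may assume that $N$ is large. Let $K=N^2$, and let $Q=2^k$ satisfy $N\le Q<2N$.

By Proposition~\ref{pro:toll}, a long phrase can be extended cheaply only near the end of a copy. Our text provides a limited number of such places, in a prescribed order, and then asks for many long words. These words can share the places only if the formula is nearly satisfiable. Lists of consecutive prefixes of a word are a known way to steer LZ78 (see \cite{lp}). The use of self-synchronizing binary codewords is also standard (see, for instance, \cite{bille}).

\medskip\noindent\textbf{The targets.}
We build words out of \emph{bricks}, which are made binary below. A \emph{cell}, or word of level $0$, is a concatenation $ab$ of two bricks. For $1\le j\le4$, a word of level $j$ is a concatenation of $K$ words of level $j-1$. For each clause $C$ and each $1\le r\le K$, take a word $G_{C,r}$ of level $4$, called a \emph{gadget}. No brick is used twice, whether in one gadget or in two. There are $Z=MK^5$ cells.

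For each variable $v$ take one more brick $m_v$, its \emph{marker}. If $C_1,\dots,C_5$ are the clauses containing $v$, put
\[
Y_{v,r}=m_vG_{C_1,r}\cdots m_vG_{C_5,r},\qquad X_v=Y_{v,1}\cdots Y_{v,K},\qquad X=X_1\cdots X_N .
\]
The \emph{targets} are $X$, the words $X_v$, and the words of levels $1$ to $4$ that make up the gadgets. The \emph{children} of $X$ are the $X_v$, those of $X_v$ are the $Y_{v,r}$, and those of a word of level $j$ are its $K$ words of level $j-1$.

\medskip\noindent\textbf{The bricks.}
Let $h=\lceil\log(3Q^{15}(2Z+N))\rceil$. A \emph{codeword} is a word $110\,\xi_10\,\xi_20\cdots\xi_h0$ with $\xi_i\in\{0,1\}$. Its length is $\kappa=2h+3$. Each brick is a concatenation of $3Q^{15}$ codewords, and no codeword is used twice among all bricks. With $\lambda=3\kappa$, every brick has length $\ell=\lambda Q^{15}$ and ends with $0$. In a concatenation of codewords, $11$ occurs only at the start of a codeword and $111$ never occurs.

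All children of a given target have the same length. We have
\[
6Z\ell\ \le\ |X|=3MK(2K^4+1)\ell\ \le\ 9Z\ell,
\]
and the targets other than $X$ have total length $|X|+8Z\ell\le3|X|$.

\medskip\noindent\textbf{The text.}
The text is a sequence of \emph{rows}, each made of a \emph{body} and a four-letter \emph{separator}. For $1\le p\le|X|$, let $\row(p)$ have body $X[0..p)$ and separator $\xi111$, where $\xi$ is the complement of $X[p]$, or $0$ if $p=|X|$.

The \emph{lesson} on an occurrence $X[p..p+\ell)$ of a brick is $\row(p+1)\cdots\row(p+\ell)$. A brick $a$ of $G_{C,r}$ occurs three times in $X$, once in $X_v$ for each variable $v$ of $C$. We write $\les av$ for the lesson on its occurrence in $X_v$. The \emph{test} of a target $u$ consists of $|u|$ rows with body $u$ and separator $0111$.

The text $T$ is the concatenation of the following $2N+2$ \emph{periods}.
\begin{enumerate}
\item The \emph{first period} consists of the lessons on all brick occurrences of $X$, from left to right, followed by the test of $X$.
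\item Next comes a period $(v,\beta)$ for every variable $v$ and truth value $\beta$, in any order. It goes through the markers and cells of $X_v$ from left to right. For a marker, it contains the lesson on that occurrence. For a cell $ab$ of a gadget $G_{C,r}$, it contains
\[
\begin{array}{ll}
\les av\,\les bv&\text{if setting $v=\beta$ satisfies $C$,}\\[3pt]
\les av\,\les b{v'}\,\les a{v'}\,\les bv&\text{otherwise,}
\end{array}
\]
where $v'\ne v$ is a fixed variable of $C$. The period is called \emph{narrow} for $C$ in the first case and \emph{wide} for $C$ in the second.
\item The \emph{last period} consists of the tests of all targets other than $X$.
\end{enumerate}
There are at most $2|X|+4|X|+3|X|=9|X|$ rows, each of length at most $|X|+4$. Hence $T$ can be built in polynomial time, and $\log n=O(k)$.

Every body is a prefix of a concatenation of bricks. The copies of a brick are its complete or truncated appearances in these concatenations. Copies of different bricks are disjoint. A truncated copy of $a$ appears only at the end of a body in a lesson on $a$.

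\begin{proposition}\label{pro:located}
Every brick of a cell is located in $T$.
\end{proposition}

\begin{proof}
Let $a$ be the brick, and consider an occurrence of $a[s..t)$ with $t-s\ge3\kappa$. It does not contain $111$. After removing three letters at each end, it therefore meets no separator and lies in one body. At least $3\kappa-6\ge2\kappa-1$ letters remain, so they include a whole codeword of $a$. This codeword starts with $11$, so it coincides with a codeword of the body. As codewords are not reused, it lies in a copy of $a$ at its own offset. The occurrence thus starts at offset $s$ of that copy. It cannot extend beyond a truncated copy, since the separator starts with the wrong letter. This proves (i).

There are three lessons on $a$ in the first period. There are three more for each of the three variables of its clause, one in the narrow period and two in the wide period. Each of these $12$ lessons has one copy of each length $1\le t<\ell$. This proves (ii).
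\end{proof}

\begin{proposition}\label{pro:yes}
If the formula is satisfiable, then $z_W(T)\le63|X|$.
\end{proposition}

\begin{proof}
We parse all separators letter by letter. Let a target $u$ occur in $X$ at position $q$, and let $1\le j\le|u|$. Suppose that each of $X[0..q)$ and $u[0..j-1)$ is empty or in the LZW dictionary. Then the body of $\row(q+j)$ can be parsed as
\[
X[0..q)\ \mid\ u[0..j-1)\ \mid\ u[j-1],
\]
with empty words omitted, and afterwards $u[0..j)$ is in the dictionary. Doing this throughout a lesson extends the known prefix of $u$ by one brick. We say that the lesson is \emph{given} to $u$. Different lessons given to $u$ may use different occurrences of $u$ in $X$.

We give the lessons of the first period to $X$, with $q=0$. From then on, all prefixes of $X$ are in the dictionary. We now give every other target one lesson for each of its bricks, in the right order, and use no lesson twice.

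Let $\sigma$ be a satisfying assignment. The target $X_v$ receives the marker lessons and the lessons $\les\cdot v$ of period $(v,\sigma(v))$.

Consider a gadget $G_{C,r}$ and the three periods $(v,\neg\sigma(v))$, where $v$ is a variable of $C$. A narrow period contains one sequence of lessons that goes through the bricks of the gadget in order. A wide period contains two disjoint such sequences: in each cell $ab$, one takes $\les av\les b{v'}$ and the other takes $\les a{v'}\les bv$. Since $\sigma$ satisfies $C$, at least one of the three periods is wide. So there are four disjoint sequences. We give the lessons of the $j$-th sequence to the targets of level $j$ in the gadget.

In a lesson given to no target, each body is parsed as one phrase. Every target is in the dictionary before its test, so each test body is also one phrase. Thus each of the at most $9|X|$ rows takes at most seven phrases.
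\end{proof}

\begin{proposition}\label{pro:no}
If every assignment violates at least $\varepsilon M$ clauses and $N$ is large enough, then $z_{78}(T)\ge\varepsilon\gamma|X|k^2/720$.
\end{proposition}

\begin{proof}
Fix an LZ78 parsing with $z$ phrases. We may assume that $z\le|X|k^2$.

\smallskip
\emph{Witnesses.} Given a letter of the text, take the phrase that contains it and the prefix of this phrase that ends with it. The \emph{witness} of the letter is the first phrase equal to that prefix. By (C), the witness exists and ends no later than the letter, and the witnesses of the letters of one phrase appear from left to right. The period of a witness is the period that contains its last letter.

For each target $u$, choose a body in its test in which the fewest phrases start, and let $z_u$ be their number. Then $\sum_u|u|z_u\le z$. In particular $z_X\le k^2$. From now on, $u$ and its children are identified with their occurrences in the chosen body. A child of $u$ is \emph{good} if
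\begin{itemize}
\item it is not the first child of $u$,
\item one phrase contains both the child and the letter before it, and
\item the witnesses of all its letters have the same period.
\end{itemize}
Otherwise it is \emph{bad}.

At most $z_u+1$ children fail one of the first two conditions. The chosen body meets at most $z_u+1$ phrases, and along each of them the period of the witnesses changes at most $2N+1$ times. So $u$ has at most $(z_u+1)(2N+2)$ bad children. For $u=X$ all witnesses are in the first period, so $X$ has at most $k^2+1$ bad children. The total length of all bad children is therefore at most
\[
\frac{k^2+1}{N}|X|+\frac{2N+2}{K}\sum_{u\ne X}|u|(z_u+1)=O\Big(\frac{k^2}{N}\Big)|X| .
\]
Call a cell \emph{clean} if it occurs in no bad child. Since $|X|\le9Z\ell$, all but $O(k^2/N)Z$ cells are clean.

\smallskip
\emph{Assignments.} For each $1\le r\le K$ we define an assignment $\sigma_r$. If $Y_{v,r}$ is a good child of $X_v$ and its witnesses have period $(v,\beta)$, put $\sigma_r(v)=\beta$. In all other cases choose $\sigma_r(v)$ arbitrarily. Each $\sigma_r$ violates at least $\varepsilon M$ clauses. For large $N$, at least $\varepsilon Z/2$ cells are therefore clean and lie in a gadget $G_{C,r}$ such that $\sigma_r$ violates $C$.

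We show that each such cell $ab$ has a brick to which Proposition~\ref{pro:toll} applies. Since copies of different bricks are disjoint, this gives
\[
z\ \ge\ \frac{\varepsilon Z}{2}\cdot\frac{\gamma\ell k^2}{40}\ \ge\ \frac{\varepsilon\gamma|X|k^2}{720}.
\]

\smallskip
\emph{Ten chains.} The cell $ab$ occurs ten times in the chosen bodies: once at each of the levels $1$ to $4$, once in $X_v$ for each of the three variables $v$ of $C$, and three times in $X$. We call these occurrences \emph{chains}. Each lies in a good child, so the witnesses of a chain all have the same period, and those for $a$ precede those for $b$.

For a chain $i$, a brick $d\in\{a,b\}$ and $\lambda\le t\le\ell-\ell/Q$, let $W_i(d,t)$ be the witness of the $t$-th letter of $d$ in that chain. This phrase has $d[0..t)$ as a suffix. By Proposition~\ref{pro:located}, it ends at offset $t$ of a copy of $d$, which we call its copy, and it contains the first letter of that copy.

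We claim that the phrases $W_i(d,t)$ are all different. This is clear when the pairs $(d,t)$ differ, so fix $d$ and $t$. Let $\pi_i$ be the prefix of the target of chain $i$ that ends at the letter in question. A test body is preceded by the letter $1$, so $W_i(d,t)$ does not end with $0\pi_i$.

For a variable $v$ of $C$, list six chains in this order: those of levels $1$ to $4$, that of $X_v$, and that of $X$ inside $X_v$. Suppose that $i$ precedes $i'$ in the list. Then $\pi_i$ lies inside the good child containing chain $i'$, and starts there at a brick boundary. The child is not the first one, and bricks end with $0$, so $W_{i'}(d,t)$ ends with $0\pi_i$. Hence it differs from $W_i(d,t)$.

Two chains that are not in a common list pass through the occurrences of $G_{C,r}$ belonging to two different variables. Their witnesses end with the same prefix of $G_{C,r}$, preceded by different markers. This proves the claim.

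Different phrases cannot contain the first letter of the same copy. So the phrases $W_i(d,t)$ have pairwise different copies.

\smallskip
\emph{Capacities.} Call $W_i(d,t)$ \emph{cheap} if its copy has length less than $t+\ell/Q$. If, for some $i$ and $d$, at least $\ell/10$ of the $W_i(d,t)$ are not cheap, then Proposition~\ref{pro:toll} applies to $d$ and we are done. Suppose that this does not happen. As $Q$ is large, every chain then has at least $0.8\ell$ cheap witnesses for $a$, and at least as many as $0.8\ell$ for $b$.

The copy of a cheap witness for $d$ is truncated, so it ends a body in a lesson on $d$. A lesson thus holds at most $\ell$ cheap witnesses of our ten chains. In particular, the period of each chain is the first period or one of the six periods $(v,\beta)$ with $v$ a variable of $C$.

The first period has three lessons on $a$, so it holds at most three chains. These are the three chains of $X$. A narrow period has one lesson on $a$, so it holds at most one chain.

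Consider the chain of $X_v$. Its witnesses end with $m_v$ followed by a prefix of $G_{C,r}$. Its cheap witnesses therefore lie in lessons $\les av$ and $\les bv$, and in this order. In a period of another variable, these two lessons are absent or appear in the opposite order. So the period of the chain is $(v,\beta)$ for some $\beta$, and $\beta=\sigma_r(v)$ by definition. This period is wide, because $\sigma_r$ violates $C$. Its lessons on the cell are
\[
\les av\ \les b{v'}\ \les a{v'}\ \les bv .
\]
The chain of $X_v$ has at least $0.8\ell$ cheap witnesses in the first of these lessons, and at least $0.8\ell$ in the last. A second chain in this period would need a witness in $\les a{v'}$ and a later one in $\les b{v'}$, which is impossible.

The four chains of levels $1$ to $4$ must therefore lie in the three periods $(v,\neg\sigma_r(v))$. These periods are all narrow and hold one chain each at most, a contradiction.
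\end{proof}

\begin{theorem}\label{the:hard}
There is a constant $c>0$ such that, given a binary text $T$ of length $n$ and an integer $m$, it is NP-hard to distinguish the case $z_W(T)\le m$ from the case $z_{78}(T)\ge c\,m\log^2n$.
\end{theorem}

\begin{proof}
Take the text built above and $m=63|X|$. The statement follows from Feige's theorem, Propositions~\ref{pro:yes} and~\ref{pro:no}, and $\log n=O(k)$.
\end{proof}

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$ and fix an alphabet with at least two letters. For both LZ78 and LZW with unbounded dictionary, the best ratio within which the minimum number of phrases can be approximated in polynomial time is $\Theta(\log^2n)$. The same holds for the minimum size in bits, when the $j$-th phrase is encoded with $\log j+O(1)$ bits.
\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{pro:phi} and Theorem~\ref{the:upper}. The lower bound follows from Theorem~\ref{the:hard} and $z_{78}\le z_W$. Finally, the $j$-th phrase has length at most $j$. A parsing with $z$ phrases therefore has $\sqrt n\le z\le n$, and takes $\Theta(z\log n)$ bits.
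\end{proof}

As far as we know, Theorem~\ref{the:hard} is the first result that rules out a constant approximation ratio for either scheme. It also shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate of the optimum has a worst-case ratio of smaller order than the greedy count $\varphi(T)$.

\end{document}
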